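# A SMOOTHNESS THRESHOLD FOR THE METHOD OF MULTIPLIERS IN RANDOMLY FORCED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hestenes' method of multipliers, with a fixed penalty constant $c$, for nonlinear control problems with a free right endpoint and no state constraints. The data have bounded first and second state derivatives, and the controls form an arbitrary class of functions with values in a compact set. No convexity, uniqueness or second order condition is assumed. The dynamics receive a Gaussian forcing term of size $\varepsilon$ and smoothness $\sigma$, and the residual is penalized in a Sobolev norm of order $r\ge0$.

If $\sigma<2r$, then with probability $1-O(1/(\varepsilon c))$ there is no duality gap, and the method with globally minimized subproblems converges linearly from every initial multiplier. If $\sigma>2r$, the gap is almost surely at most $c^{-(\sigma+2)/(\sigma-2r)+o(1)}$. An example with a restricted class of controls attains this rate, so the threshold and the exponent are sharp.

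## 1. Introduction

We wish to minimize

$$g(x(1))+\int_0^1L(t,x(t),u(t))\,dt$$

over the controls $u$ in a given class $\mathfrak U$, where

$$\dot x=f(t,x,u)+\varphi(t),\qquad x(0)=a. \tag{1.1}$$

The method of Hestenes [11] and Powell [16] admits arcs that violate (1.1). It adds to the cost a linear and a quadratic term in the residual $w=\dot x-f-\varphi$, minimizes, and corrects the linear term. Its purpose is to solve the problem while the coefficient $c$ of the quadratic term stays finite.

Rupp [18] proved that this succeeds near a smooth arc that satisfies a strengthened Weierstrass condition and has positive second variation, when the first multiplier is close to the true one. Hager [10] obtained error estimates with convex control constraints under a coercivity hypothesis. Later local results need only a second order sufficient condition [3], [9] or, in finite dimensions, a noncritical multiplier [12]. Fixed penalty methods for finding stationary points in finite dimensions are studied in [14].

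The hypotheses of the local theory concern the unknown solution. Rupp's hypotheses exclude bang-bang, singular and chattering controls. We ask how often a finite penalty suffices when nothing is assumed about the solution.

The question has a quantitative answer when $\varphi$ is a small random function. Let $\sigma$ be its order of smoothness, and let $r$ be the order of the Sobolev norm in the penalty. Rupp's penalty is the case $r=0$. Under the assumptions stated below, we prove the following.

* If $\sigma<2r$, a finite penalty suffices almost surely. The probability that a given $c$ is too small is $O(1/(\varepsilon c))$, uniformly in $\mathfrak U$. With global minimization of the subproblems, convergence is linear from every initial multiplier (Theorem 4.1).
* If $\sigma<2r$ and a small random linear term is also added to $L$, the arcs converge uniformly. For large $c$, exact minimization in neighborhoods of fixed radius, with a descent condition, gives linear convergence to a local solution (Theorems 6.1 and 6.2).
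* If $\sigma>2r$, the duality gap is almost surely at most $c^{-(\sigma+2)/(\sigma-2r)+o(1)}$, and there is a problem for which this is the exact rate (Corollary 3.2 and Theorem 5.1).

Thus the penalty needs just over half as many derivatives as the perturbation has. The perturbation may be small in any prescribed $C^l$ norm. It need not make the solution regular: singular arcs of any given order can survive it (Theorem 5.2).

Rockafellar [17] showed that exactness at a finite penalty amounts to a quadratic minorant of the value function; see also [7]. Proximal analysis, applied to perturbed dynamics by Clarke [5], gives such minorants for a dense set of perturbations. It does not say how likely they are. Second order conditions are generic for smooth finite dimensional programs [21], and generic results for particular classes of control problems appear in [4], [8]. Alexandrov's theorem on second derivatives would give minorants almost everywhere for semiconcave functions, but it fails in Hilbert space [15], [23].

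We use the contact set argument of Alexandrov, Bakelman and Pucci, with paraboloids as in [19] and a weighted measure as in [22]. The paraboloids and the Gaussian measure are here defined by different norms. The adjoint equation supplies one derivative of the costate, and this makes the estimate independent of dimension when $\sigma<2r$. The viewpoint is that of smoothed analysis [20], and Theorem 3.1 is an analogue of the winner gap estimates of discrete optimization [1]. The convergence ratio $O(1/c)$ is classical under second order conditions [2].

We now fix the assumptions. The state $x$ lies in $\mathbb R^n$, and $U$ is a compact metric space. The class $\mathfrak U$ is any nonempty set of measurable functions $u:[0,1]\to U$. It may encode constant parameters, sampled controls, dwell times or fuel limits. The functions $f$, $L$, $g$ and their first and second $x$-derivatives are continuous, and these derivatives are bounded. There are no terminal or state constraints. We show in §5 that terminal constraints cannot be admitted in this generality.

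Let $e_1=1$ and $e_k(t)=\sqrt2\cos((k-1)\pi t)$ for $k\ge2$. For series $w=\sum\hat w_ke_k$ with coefficients in $\mathbb R^n$, put

$$|w|_s^2=\sum k^{2s}|\hat w_k|^2,\qquad \langle p,w\rangle=\sum\hat p_k\cdot\hat w_k .$$

The space on which $|\cdot|_s$ is finite is $H^s$. Thus $H^0=L^2$, and $|p|_1^2\le\int(|p|^2+|\dot p|^2)\,dt$. The projection onto the first $N$ terms is $\Pi_N$, and its range is $E_N$.

Fix $r\ge0$, $\sigma>-1$ and $0<\varepsilon\le1$. The random forcing term is

$$\varphi=\varepsilon\sum_{k\ge1}k^{-\sigma-1/2}\xi_ke_k, \tag{1.2}$$

where the $\xi_k$ are independent standard normal vectors in $\mathbb R^n$. Almost surely $\varphi\in H^{-1}$, and $\varphi\in C^l$ for each integer $0\le l<\sigma$. For $\sigma\le0$, it is the derivative of a function that is Hölder continuous with every exponent below $1+\sigma$; see [13]. The case $\sigma=-\frac12$ is white noise. The function $\varphi$ is drawn once, and the resulting problem is deterministic.

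## 2. A growth criterion

This section expresses the problem through a family of smooth functions of $\varphi$. It then introduces the condition that replaces the classical sufficiency hypotheses.

For $\varphi\in H^{-1}$, let $W\in L^2$ be obtained by integrating its series term by term from $0$, and put $W(1)=\hat\varphi_1$. Then $|W|_0+|W(1)|\le3|\varphi|_{-1}$. The solution of (1.1) is understood as $x(u,\varphi)=y(u,\varphi)+W$, where

$$\dot y=f(t,y+W,u),\qquad y(0)=a .$$

Let $F_u(\varphi)$ be its cost. Let $P_u(\varphi)$ be its costate, the solution of

$$\dot p=-f_x^{T}p+L_x,\qquad p(1)=-g_x(x(1)).$$

**Lemma 2.1.** *There is $K\ge1$, depending only on the bounds for the derivatives of $f$, $L$, $g$, such that for all $u\in\mathfrak U$ and $\varphi,w\in H^{-1}$,*

$$|P_u(\varphi)|_1\le K,\qquad |P_u(\varphi+w)-P_u(\varphi)|_1\le K|w|_{-1}, \tag{2.1}$$

$$\big|F_u(\varphi+w)-F_u(\varphi)+\langle P_u(\varphi),w\rangle\big|\le\tfrac12K|w|_{-1}^2, \tag{2.2}$$

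$$\sup_t|y(u,\varphi+w)-y(u,\varphi)|\le K|w|_{-1}. \tag{2.3}$$

*Proof.* Gronwall's inequality gives (2.3). Hence the difference $\delta x$ of the two trajectories satisfies $|\delta x|_0+|\delta x(1)|\le C|w|_{-1}$. In particular, $F_u$ is continuous.

The adjoint equation bounds $p$ and $\dot p$ uniformly. The difference of the two costates satisfies $|\delta\dot p|\le C(|\delta p|+|\delta x|)$ and $|\delta p(1)|\le C|\delta x(1)|$. A second use of Gronwall's inequality gives (2.1).

For $w\in L^2$, we have $\delta\dot x=f_x\delta x+w+O(|\delta x|^2)$. Integration of $(p\cdot\delta x)'$ yields

$$g_x\cdot\delta x(1)+\int_0^1L_x\cdot\delta x\,dt=-\langle p,w\rangle+O(|\delta x|_0^2).$$

Taylor's formula now gives (2.2), which extends to $H^{-1}$ by density. ∎

The optimal value is

$$\Phi(\varphi)=\inf_{u\in\mathfrak U}F_u(\varphi).$$

It is finite, and we write $I_0$ for it when $\varphi$ is fixed. Each $F_u$ is $K$-Lipschitz on $H^{-1}$. A control that is optimal for the forced problem is therefore within $2K|\varphi|_{-1}$ of optimal for the unforced one.

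An *arc* is a pair $(u,w)\in\mathfrak U\times H^r$. Its trajectory is $x(u,\varphi+w)$, and $w$ is its residual. For a multiplier $p\in H^{-r}$ and a constant $c>0$, define

$$J(u,w;p)=F_u(\varphi+w)+\langle p,w\rangle+\tfrac12c|w|_r^2 .$$

When $r=0$, this is the usual functional

$$g(x(1))+\int_0^1\Big[L+p\cdot(\dot x-f-\varphi)+\tfrac12c|\dot x-f-\varphi|^2\Big]dt .$$

The *duality gap* is

$$\Delta(c)=I_0-\sup_p\inf_{u,w}J(u,w;p)\ \ge0.$$

By (2.1), the costates form a precompact subset of $H^{-r}$. Call $p_0$ a *limiting costate* if $P_{u_j}(\varphi)\to p_0$ in $H^{-r}$ for some sequence with $F_{u_j}(\varphi)\to I_0$. Limiting costates exist and satisfy $|p_0|_1\le K$.

We say that *condition $G(\kappa,\theta)$* holds if there is a limiting costate $p_0$ such that

$$|P_u(\varphi)-p_0|_{-r}^2\le2\kappa\,[F_u(\varphi)-I_0]+\theta^2\qquad\text{for all }u\in\mathfrak U. \tag{2.4}$$

When $\theta=0$, the costates of every minimizing sequence converge to $p_0$.

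**Lemma 2.2.** *If $G(\kappa,\theta)$ holds and $c\ge\kappa+K$, then every arc satisfies*

$$J(u,w;p_0)\ge I_0-\frac{\theta^2}{2(c-K)} .$$

*Proof.* By (2.2),

$$J(u,w;p_0)\ge F_u(\varphi)-\langle P_u(\varphi)-p_0,w\rangle+\tfrac12(c-K)|w|_r^2\ge F_u(\varphi)-\frac{|P_u(\varphi)-p_0|_{-r}^2}{2(c-K)} .$$

Insert (2.4). ∎

## 3. A sufficiency theorem

We next estimate the probability that the criterion holds. For $1\le N\le\infty$, put

$$S_N=\Big(\sum_{k\le N}k^{2(\sigma-2r)-1}\Big)^{1/2}.$$

The number $S=S_\infty$ is finite exactly when $\sigma<2r$.

**Theorem 3.1.** *Let $\varphi$ be given by (1.2). Let $\kappa>0$, and let $N\le\infty$ be such that $S_N<\infty$. Outside an event of probability at most*

$$\frac{60\,nKS_N}{\varepsilon\kappa},$$

*condition $G(\kappa,\theta)$ holds with $\theta=2KN^{-1-r}$. For $N=\infty$, this means $\theta=0$.*

*The same is true for any family of functions $F_u$ on $H^{-1}$ that has a finite infimum and satisfies (2.1) and (2.2).*

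The theorem rests on the next lemma, whose proof is deferred to §7.

**Lemma 3.1.** *For $N<\infty$ and $\lambda>0$, let $B_N$ be the set of $\varphi\in H^{-1}$ for which there is $\zeta\in E_N$ with*

$$\Phi(\varphi+w)\ge\Phi(\varphi)-\langle\zeta,w\rangle-\tfrac12\lambda|w|_r^2\qquad\text{for all }w\in E_N. \tag{3.1}$$

*Then $B_N$ is closed, and $\mathbb P(\varphi\notin B_N)\le30\,nKS_N/(\varepsilon\lambda)$.*

*Proof of Theorem 3.1.* Take $\lambda=\kappa/2$. We may assume $\lambda\ge K$, since otherwise the asserted bound exceeds one. Let $N$ be finite and $\varphi\in B_N$. Combining (3.1) with $\Phi\le F_u$ and (2.2), we obtain

$$0\le F_u(\varphi)-I_0-\langle P_u(\varphi)-\zeta,w\rangle+\tfrac12\kappa|w|_r^2\qquad(w\in E_N).$$

Minimization over $w$ gives

$$|\Pi_NP_u(\varphi)-\zeta|_{-r}^2\le2\kappa[F_u(\varphi)-I_0].$$

Consequently $\zeta=\Pi_Np_0$ for every limiting costate $p_0$. By (2.1), the remaining terms satisfy

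$$|(1-\Pi_N)(P_u(\varphi)-p_0)|_{-r}\le2KN^{-1-r}.$$

The two parts are orthogonal, so (2.4) follows.

The sets $B_N$ decrease with $N$. If $S<\infty$, their intersection has probability at least $1-60nKS/(\varepsilon\kappa)$. On that intersection we may let $N\to\infty$ in (2.4). ∎

The first consequence is a global form of the maxmin principle in [18, Corollary 3.2].

**Corollary 3.1.** *Let $\sigma<2r$. Outside an event of probability at most $120\,nKS/(\varepsilon c)$,*

$$I_0=\max_p\inf_{u,w}J(u,w;p). \tag{3.2}$$

*Almost surely, $G(\kappa,0)$ holds for some $\kappa$, and (3.2) holds for all large $c$.*

*Proof.* Apply Theorem 3.1 with $N=\infty$ and $\kappa=c/2$, and then Lemma 2.2. The bound is vacuous if $c<2K$. Since $G(\kappa,0)$ is preserved when $\kappa$ increases, the last assertion follows on letting $\kappa\to\infty$. ∎

**Corollary 3.2.** *Let $\sigma\ge2r$. Almost surely, $G(\kappa,\theta(\kappa))$ holds for all large $\kappa$, where*

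$$\theta(\kappa)=\kappa^{-(1+r)/(\sigma-2r)+o(1)}\quad(\sigma>2r),\qquad \theta(\kappa)=\exp(-\kappa^{2-o(1)})\quad(\sigma=2r).$$

*Consequently, as $c\to\infty$,*

$$\Delta(c)\le c^{-(\sigma+2)/(\sigma-2r)+o(1)}\quad(\sigma>2r),\qquad \Delta(c)\le\exp(-c^{2-o(1)})\quad(\sigma=2r). \tag{3.3}$$

*Proof.* Let $\kappa=2^j$. If $\sigma>2r$, then $S_N\le CN^{\sigma-2r}$, and we take $N=\lceil(2^j/j^2)^{1/(\sigma-2r)}\rceil$. If $\sigma=2r$, then $S_N^2\le1+\log N$, and we take $N=\lceil\exp(4^j/j^4)\rceil$.

In both cases the exceptional probabilities in Theorem 3.1 are $O(j^{-2})$. The Borel–Cantelli lemma and monotonicity in $\kappa$ give the first assertion. Lemma 2.2 gives $\Delta(c)\le\theta(c/2)^2/c$ for large $c$, and hence (3.3). ∎

We do not decide whether the gap must vanish at a finite $c$ when $\sigma=2r$.

## 4. The algorithm

Let $\Lambda w=\sum k^{2r}\hat w_ke_k$. This is the natural isometry of $H^r$ onto $H^{-r}$, and it is the identity when $r=0$. Choose $c>0$, any $p_1\in H^{-r}$, and tolerances $\eta_q\ge0$. Given $p_q$, select an arc with

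$$J(u_{q+1},w_{q+1};p_q)\le\inf_{u,w}J(u,w;p_q)+\eta_q, \tag{4.1}$$

and set

$$p_{q+1}=p_q+c\Lambda w_{q+1}. \tag{4.2}$$

The infimum is finite, so the step is always possible when $\eta_q>0$.

**Theorem 4.1.** *Let $\sigma<2r$. Almost surely there are $\kappa<\infty$ and a limiting costate $p_0$ with the following property. For every $c\ge20\kappa$, every $p_1$, and every sequence satisfying (4.1) and (4.2),*

$$|p_{q+1}-p_0|_{-r}\le\frac{5\kappa}{c}|p_q-p_0|_{-r}+3\sqrt{c\eta_q}, \tag{4.3}$$

$$0\le F_{u_{q+1}}(\varphi)-I_0\le\frac{5\kappa}{c^2}|p_q-p_0|_{-r}^2+2\eta_q. \tag{4.4}$$

*For a prescribed $c$, these inequalities hold with $\kappa=c/20$ outside an event of probability at most $1200\,nKS/(\varepsilon c)$.*

The ratio in (4.3) is at most $\frac14$. If the tolerances decrease geometrically, so do the multiplier errors, the residuals and the cost errors. Note that $F_{u_q}(\varphi)$ is the cost of $u_q$ under the exact dynamics (1.1).

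We deduce the theorem from an estimate for a single step, also proved in §7.

**Lemma 4.1.** *Suppose that $G(\kappa,\theta)$ holds, $\kappa\ge K$ and $c\ge20\kappa$. Let $(u,w)$ minimize $J(\cdot\,;p)$ to within $\eta$, and put $p'=p+c\Lambda w$. Then*

$$|p'-p_0|_{-r}\le\frac{5\kappa}{c}|p-p_0|_{-r}+2\theta+3\sqrt{c\eta},$$

$$F_u(\varphi)-I_0\le\frac{5\kappa}{c^2}|p-p_0|_{-r}^2+\frac{\theta^2}{\kappa}+2\eta .$$

*Proof of Theorem 4.1.* Use Theorem 3.1 with $N=\infty$ and Lemma 4.1 with $\theta=0$. In the last assertion, $\kappa=c/20$ exceeds $K$ whenever the probability bound is less than one. ∎

At and above the threshold, the algorithm still reaches the accuracy in (3.3).

**Corollary 4.1.** *Let $\sigma\ge2r$. Almost surely, for all large $c$ and all sequences (4.1), (4.2) with $\eta_q\to0$, the number $\limsup_q[F_{u_q}(\varphi)-I_0]$ obeys the bounds given for $\Delta(c)$ in (3.3).*

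*Proof.* Apply Corollary 3.2 and Lemma 4.1 with $\kappa=c/20$. The upper limit of $|p_q-p_0|_{-r}$ is at most $8\theta/3$. The upper limit of the cost error is therefore at most $2\theta^2/\kappa$. ∎

A positive gap, however, prevents convergence.

**Theorem 4.2.** *For every $\varphi\in H^{-1}$, every $c>0$, and every sequence (4.1), (4.2) with $\eta_q\to0$,*

$$\liminf_q|w_q|_r\ge\frac{\Delta(c)}{2K}.$$

*Proof.* Let $(u,w)$ minimize $J(\cdot\,;p)$ to within $\eta$, and put $p'=p+c\Lambda w$. By (2.2),

$$J(u,w+h;p)\le J(u,w;p)+\langle p'-P_u(\varphi+w),h\rangle+\tfrac12(c+K)|h|_r^2 .$$

Minimizing over $h$, we find

$$|p'-P_u(\varphi+w)|_{-r}^2\le2(c+K)\eta. \tag{4.5}$$

Hence $\limsup|p_q|_{-r}\le K$. The assertion now follows from

$$I_0-(K+|p_q|_{-r})|w_{q+1}|_r\le J(u_{q+1},w_{q+1};p_q)\le I_0-\Delta(c)+\eta_q.\qquad∎$$

## 5. Examples

Take first

$$n=1,\quad f=0,\quad g=0,\quad a=0,\quad L=ux,\quad U=[-1,1]. \tag{5.1}$$

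Then $P_u(t)=-\int_t^1u\,ds$ does not depend on $\varphi$, and $F_u(\varphi)=-\langle P_u,\varphi\rangle$. Thus

$$\inf_wJ(u,w;p)=F_u(\varphi)-\frac{|p-P_u|_{-r}^2}{2c}.$$

Let $u$ be optimal and let $u'$ be another control. Every $p$ is at distance at least $\frac12|P_u-P_{u'}|_{-r}$ from one of the two costates. Therefore

$$\Delta(c)\ge\frac{|P_u-P_{u'}|_{-r}^2}{8c}-[F_{u'}(\varphi)-I_0]. \tag{5.2}$$

If $\mathfrak U$ consists of the constants $\pm1$, the bracket equals $2|\langle1-t,\varphi\rangle|$. This is the modulus of a centered normal variable with standard deviation proportional to $\varepsilon$. For $\varepsilon c\ge1$, the gap is then positive with probability at least a constant times $1/(\varepsilon c)$. So the order of the bound in Corollary 3.1 cannot be improved.

A richer class of controls, modeled on Derrida's random energy model [6], shows that the threshold and the exponent are also sharp.

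**Theorem 5.1.** *Let $\sigma>2r$. There is a compact class $\mathfrak U$ of continuous controls such that, for the data (5.1), almost surely $\Delta(c)>0$ for every $c$ and*

$$\lim_{c\to\infty}\frac{\log\Delta(c)}{\log c}=-\frac{\sigma+2}{\sigma-2r}.$$

*Proof.* For $j\ge2$, put $N=2^j$. Let $V_j$ be the space of combinations $v$ of $e_N,\dots,e_{2N-1}$ with $v(1)=0$. It has dimension $N-1$, and we give it the $L^2$ norm. Call $v\in V_j$ *flat* if $\sup|\dot v|\le j^2N^{3/2}$.

Independently of $\varphi$, draw $2^N$ independent standard normal vectors $\Gamma_i$ in $V_j$. Let $\mathcal V_j$ consist of $0$ and the flat vectors among them. With $\alpha_j=j^{-4}N^{-3/2}$, define

$$\mathfrak U=\Big\{\sum_{j\ge2}\alpha_j\dot v_j:\ v_j\in\mathcal V_j\Big\}.$$

Since $\sum_{j\ge2}j^{-2}<1$, this is a compact set of continuous functions bounded by one. We have $P_u=\sum\alpha_jv_j$, so an optimal control is obtained by maximizing each $\langle v_j,\varphi\rangle$ separately.

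Let $\Gamma$ and $\Gamma'$ be the sample vectors in $V_j$ with the largest and second largest values of $\langle\Gamma_i,\varphi\rangle$. We claim that almost surely, for all large $j$, both are flat and

$$\langle\Gamma,\varphi\rangle>0,\qquad|\Gamma-\Gamma'|_0^2\ge N,\qquad\langle\Gamma-\Gamma',\varphi\rangle\le CjN^{-\sigma-1/2}. \tag{5.3}$$

Each estimate in the next three paragraphs fails with a probability that is summable in $j$.

If $v$ is a centered normal vector in $V_j$ with covariance at most the identity, then $\dot v(t)$ has variance at most $CN^3$. By Bernstein's inequality, $\sup|\dot v|$ is at most twice its maximum on a grid of $CN$ points. Hence

$$\sup|\dot v|\le jN^{3/2} \tag{5.4}$$

except with probability $CNe^{-j^2/C}$.

The projection $\varphi^j$ of $\varphi$ on $V_j$ has covariance comparable to $s^2$ times the identity, where $s=\varepsilon N^{-\sigma-1/2}$. Thus $|\varphi^j|_0$ is comparable to $s\sqrt N$. By (5.4), the unit vector $\nu=\varphi^j/|\varphi^j|_0$ satisfies $\sup|\dot\nu|\le CjN$.

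Condition on $\varphi$, and write $\Gamma_i=\gamma_i\nu+\Gamma_i^\perp$. The $\gamma_i$ are independent standard normal variables, independent of the $\Gamma_i^\perp$. Since there are $2^N$ of them, the two largest satisfy $\sqrt N\le\gamma'\le\gamma\le2\sqrt N$. Given $\gamma'$, the variable $\gamma$ is a standard normal conditioned to exceed $\gamma'$. Therefore

$$\mathbb P\big(\gamma-\gamma'>j/\sqrt N,\ \gamma'\ge\sqrt N\big)\le e^{-j}.$$

The vectors $\Gamma^\perp$ and $\Gamma'^\perp$ are independent standard normal vectors in dimension $N-2$. They satisfy (5.4) and $|\Gamma^\perp-\Gamma'^\perp|_0^2\ge N$.

These estimates give (5.3). They also bound $\sup|\dot\Gamma|$ and $\sup|\dot\Gamma'|$ by $CjN^{3/2}$, so both vectors are flat for large $j$. The claim follows from the Borel–Cantelli lemma. By Fubini's theorem, we can fix the samples, and hence $\mathfrak U$, so that it holds for almost every $\varphi$.

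For large $j$, an optimal control $u$ has $v_j=\Gamma$. Obtain $u'$ by replacing this term with $\Gamma'$. Then (5.2) and (5.3) give

$$\Delta(c)\ge\frac{N^{-2-2r}}{Cj^8c}-\frac{CN^{-2-\sigma}}{j^3}.$$

For large $c$, take the least $j$ with $N^{\sigma-2r}\ge2C^2j^5c$. The second term is then at most half the first, and $N=c^{1/(\sigma-2r)+o(1)}$. This gives the required lower bound. Corollary 3.2 gives the upper bound. Since $\Delta$ is nonincreasing, it is positive for every $c$. ∎

The factor $2$ in the threshold cannot be increased even for smooth data and unrestricted measurable controls.

**Theorem 5.2.** *For each integer $m\ge2$, there is a problem with $C^\infty$ data, $n=m$, and $\mathfrak U$ the class of all measurable controls with $|u|\le1$, that has the following property. If $r<m-1$ and $\varphi$ is sufficiently small in $C^{2m-1}$, then $\Delta(c)>0$ for every $c$.*

*Proof.* Superscripts denote components, and those in parentheses denote derivatives. Take $f=(x^2,\dots,x^m,u)$, $a=0$ and $g=0$. Let $\beta\ge0$ be smooth, equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac12,1]$. Let $\chi$ be smooth, supported in $(\frac12,1)$, and equal to $1$ on an open interval $T$. Put

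$$L=\tfrac12\beta(t)(x^1)^2+\chi(t)x^mu+\tfrac12\dot\chi(t)(x^m)^2 .$$

Cut $L$ off smoothly outside a ball that contains all trajectories whose forcing is bounded by $2$.

Along the trajectory of $(u,w)$, the last two terms of $L$ integrate to $-\int\chi x^m(\varphi^m+w^m)\,dt$. When $w=0$, the function $x^m$ differs from $(x^1)^{(m-1)}$ by a function of $\varphi$ alone. Integration by parts gives

$$F_u(\varphi)=\tfrac12\int_0^1\beta(x^1-z)^2dt+\text{const},\qquad z=(-1)^{m-1}(\chi\varphi^m)^{(m-1)}.$$

The linear system is controllable. For small $\varphi$, there is therefore a control $\bar u$ with $|\bar u|\le\frac12$ whose trajectory has $x^1=z$ on $[\frac13,1]$. It is optimal.

Let $h$ and $\omega$ be small smooth functions supported in $T$. Consider the two arcs

$$u=\bar u\pm(h^{(m)}-\omega),\qquad w=\pm(0,\dots,0,\omega).$$

Their first components are $z\pm h$ on $T$. For any $p$, the average of their values of $J$ is

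$$I_0+\tfrac12|h|_0^2-\langle h^{(m-1)},\omega\rangle+\tfrac12c|\omega|_r^2. \tag{5.5}$$

Take $h=\delta h_0(t)\cos Nt$ with a fixed nonzero $h_0\in C_c^\infty(T)$, and put $v=h^{(m-1)}$. For large $N$, we have $|v|_0\ge\delta N^{m-1}/C$ and $|v|_r\le C\delta N^{m-1+r}$. With $\omega=|v|_0^2\,v/(c|v|_r^2)$, the expression (5.5) is at most

$$I_0+C\delta^2-\frac{\delta^2N^{2(m-1-r)}}{Cc}.$$

Choose $N$ so that this is less than $I_0$. Then choose $\delta$ so small that $|u|\le1$ and $|w|\le1$. The bound does not depend on $p$, so $\Delta(c)>0$. ∎

The optimal control in this example has a singular arc of order $m$. If $\sigma>2m-1$, the arc survives the perturbation (1.2) with probability tending to one as $\varepsilon\to0$. On that event, no penalty of order $r<m-1$ makes the algorithm converge, by Theorem 4.2. Yet every order $r>\sigma/2$ succeeds almost surely, by Theorem 4.1.

Taking $m=\lfloor r\rfloor+2$, we see that the threshold for smooth data and unrestricted controls lies between $2r$ and $2\lfloor r\rfloor+3$. We have not determined its exact value in that smaller class.

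Finally, we explain the exclusion of terminal constraints. Take $n=1$, $f=u$, $g=0$, $L=\ell(u)$ and constant controls in $[-1,1]$, and require $x(0)=x(1)=0$. The value is $\ell(-\hat\varphi_1)$ whenever the problem is feasible. Identity (3.2) would make a parabola touch $\ell$ from below at $-\hat\varphi_1$. On the set of contact points with parabolas of a given curvature, $\ell$ agrees with a semiconvex function, so it is approximately differentiable at almost all of them. If $\ell$ is continuous and nowhere approximately differentiable, (3.2) therefore fails almost surely for every $c$.

## 6. Convergence of the arcs

Forcing alone cannot make the optimal trajectory unique, as the case $L=g=0$ shows. In this section we replace $L$ by $L+\psi(t)\cdot x$, where

$$\psi=\varepsilon\sum_{k\ge1}k^{-\tau-1/2}\xi_k'e_k .$$

Here $\tau>\frac12$ is arbitrary, and the $\xi_k'$ are new independent standard normal vectors. The function $\psi$ is continuous, and it has any prescribed number of derivatives when $\tau$ is large. The symbols $F_u$, $I_0$, $J$, $K$ now refer to the modified cost. We write $x_q=x(u_q,\varphi+w_q)$.

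**Theorem 6.1.** *Let $\sigma<2r$. For almost every $(\varphi,\psi)$, condition $G(\kappa,0)$ holds for some $\kappa\ge K$, and there are a function $x_0$ and a constant $C$ such that*

$$\sup_t|x(u,\varphi)-x_0|\le C[F_u(\varphi)-I_0]^{1/(8+8\tau)}\qquad(u\in\mathfrak U). \tag{6.1}$$

*If $c\ge20\kappa$ and the tolerances decrease geometrically, the trajectories generated by (4.1), (4.2) converge to $x_0$ uniformly at a geometric rate.*

*Proof.* For fixed $\psi$, Corollary 3.1 gives $G(\kappa,0)$ for almost every $\varphi$.

Now fix $\varphi$. The functions $y_u=y(u,\varphi)$ are bounded in $H^1$. Apart from a term independent of $u$, the cost depends on $\psi$ through $\langle y_u,\psi\rangle$. These affine functions of $\psi$ satisfy (2.1) and (2.2), with $-y_u$ in place of $P_u$. Apply Theorem 3.1 to them, with both $\sigma$ and $r$ replaced by $\tau$. For almost every $\psi$, there are $y_0\in H^1$ and $C$ such that

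$$|y_u-y_0|_{-\tau}^2\le C[F_u(\varphi)-I_0].$$

With $\alpha=1/(4+4\tau)$, interpolation gives

$$\sup|y|\le C|y|_{3/4}\le C|y|_{-\tau}^{\alpha}|y|_1^{1-\alpha}.$$

This proves (6.1) with $x_0=y_0+W$.

The optimal value is jointly continuous in $(\varphi,\psi)\in H^{-1}\times C[0,1]$. The events defined by (3.1) are therefore jointly measurable, and Fubini's theorem applies. The last assertion follows from (6.1), Theorem 4.1, and the following consequence of (2.3):

$$\sup_t|x(u,\varphi+w)-x(u,\varphi)|\le(K+1)|w|_r.\qquad∎ \tag{6.2}$$

The function $x_0$ is the uniform limit of the trajectories of every minimizing sequence. If an optimal control exists, $x_0$ is its trajectory.

In [18], the subproblems are minimized in a neighborhood of a trajectory. Because Theorem 3.1 allows any class of controls, it also covers minimization of this local kind. For $\rho>0$, call a sequence satisfying (4.2) a *$\rho$-local run* if, for each $q$:

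1. $(u_{q+1},w_{q+1})$ minimizes $J(\cdot\,;p_q)$ among the arcs whose trajectories are within uniform distance $\rho$ of $x_{q+1}$;
2. $J(u_{q+1},w_{q+1};p_q)\le J(u_q,w_q;p_q)$.

The initial arc and multiplier are arbitrary. Such runs exist, for example, whenever the subproblems attain their infima.

**Theorem 6.2.** *Let $\sigma<2r$. For almost every $(\varphi,\psi)$ and every $\rho>0$, there are $\kappa$ and $c_0\ge20\kappa$ with the following property. For each $\rho$-local run with $c\ge c_0$, there are $p_*$, $x_*$, $I_*$ such that*

$$|p_{q+1}-p_*|_{-r}\le\frac{5\kappa}{c}|p_q-p_*|_{-r}\qquad\text{for all large }q,$$

*and $\sup_t|x_q-x_*|$ and $F_{u_q}(\varphi)-I_*$ tend to zero geometrically. The limit is a strong local solution, in the sense that $F_u(\varphi)\ge I_*$ whenever $\sup_t|x(u,\varphi)-x_*|<\rho$.*

*Proof.* Consider the classes

$$\{u\in\mathfrak U:\ \sup_t|y(u,\varphi')-y'|\le\delta\},$$

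where $\delta>0$ is rational and $\varphi'$, $y'$ range over countable dense subsets of $H^{-1}$ and $C([0,1];\mathbb R^n)$. The nonempty classes and their finite unions form a countable collection that does not depend on $(\varphi,\psi)$. Almost surely, Theorem 6.1 holds for all its members. Fix such a pair $(\varphi,\psi)$.

Given $\rho$, choose $\delta\le\rho/8$ and $\varphi'$ with $K|\varphi-\varphi'|_{-1}\le\delta$. By the Arzelà–Ascoli theorem, finitely many of the corresponding classes $\mathfrak U_1,\dots,\mathfrak U_l$ cover $\mathfrak U$. By (2.3), the trajectories $x(u,\varphi)$ of any one class are within $\rho/2$ of one another.

Let $I^j$, $p^j$, $x^j$ be the optimal value, limiting costate and limiting trajectory for $\mathfrak U_j$. Choose $\kappa\ge K$ so that $G(\kappa,0)$ holds for all these classes. If $I^i=I^j$, then minimizing sequences for either class are minimizing for their union. Theorem 6.1 for the union gives

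$$I^i=I^j\quad\Longrightarrow\quad p^i=p^j\ \text{ and }\ x^i=x^j. \tag{6.3}$$

Consider a $\rho$-local run with $c\ge20\kappa$. Variation of $w$ alone shows that $p_q=P_{u_q}(\varphi+w_q)$ for $q\ge2$. Hence $|p_q|_{-r}\le K$ for $q\ge2$, and $|w_q|_r\le2K/c$ for $q\ge3$.

For $q\ge2$ and any $u$, the function $w\mapsto J(u,w;p_q)$ is strongly convex. Its minimizer $w(u)$ satisfies $c\Lambda w(u)=P_u(\varphi+w(u))-p_q$, so $|w(u)|_r\le2K/c$.

Choose $j(q)$ with $u_q\in\mathfrak U_{j(q)}$, and let $c\ge8K(K+1)/\rho$. By (6.2), every arc $(u,w(u))$ with $u\in\mathfrak U_{j(q+1)}$ is within $\rho$ of $x_{q+1}$. Condition 1 then shows that $(u_{q+1},w_{q+1})$ minimizes $J(\cdot\,;p_q)$ over all of $\mathfrak U_{j(q+1)}\times H^r$. Lemma 4.1 gives, with $j=j(q+1)$,

$$|p_{q+1}-p^j|_{-r}\le\frac{5\kappa}c|p_q-p^j|_{-r},\qquad0\le F_{u_{q+1}}(\varphi)-I^j\le\frac{5\kappa}{c^2}|p_q-p^j|_{-r}^2. \tag{6.4}$$

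If $|p|_{-r}\le K$ and $|w|_r\le2K/c$, then $|J(u,w;p)-F_u(\varphi)|\le6K^2/c$. Also, the last bound in (6.4) is at most $K^2/c$. Condition 2 therefore implies

$$I^{j(q+1)}\le I^{j(q)}+13K^2/c\qquad(q\ge3).$$

Increase $c_0$ until $13K^2/c_0$ is less than every positive difference among $I^1,\dots,I^l$. Then $I^{j(q)}$ is nonincreasing for $q\ge3$, and it eventually equals a constant $I_*$. By (6.3), $p^{j(q)}$ and $x^{j(q)}$ are eventually constant too. Call them $p_*$ and $x_*$. The convergence assertions follow from (6.4), (6.1) and (6.2).

If $\sup_t|x(u,\varphi)-x_*|<\rho$, the arc $(u,0)$ competes in condition 1 for large $q$. Hence $F_u(\varphi)\ge J(u_{q+1},w_{q+1};p_q)$, and the right side tends to $I_*$. ∎

## 7. Auxiliary lemmas

It remains to prove Lemmas 3.1 and 4.1. Only (2.1), (2.2) and the finiteness of $\Phi$ are needed from the control problem.

*Proof of Lemma 3.1.* Each $F_u$ is $K$-Lipschitz on $H^{-1}$, and $F_u-\frac12K|\cdot|_{-1}^2$ is concave by (2.2). The infimum $\Phi$ inherits both properties. In particular, a vector $\zeta$ in (3.1) satisfies $|\zeta|_1\le K$. Compactness in $E_N$ then shows that $B_N$ is closed.

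Put

$$t=\frac{nKS_N}{\varepsilon\lambda}.$$

We may assume $t\le1$. Condition on the coefficients of $\varphi$ with $k>N$. On $E_N$, use the coordinates $v_k=k^r\hat\varphi_k$, in which $|\cdot|_r$ is the Euclidean norm. Then

$$v_k=s_k\xi_k,\qquad s_k=\varepsilon k^{r-\sigma-1/2}.$$

Let $\varrho$ be the density of $v$, and write $h(v)$ for $\Phi$ in these coordinates. The section of $B_N$ is the set $A$ of points at which $h$ is supported from below by a paraboloid with Hessian $-\lambda I$.

Suppose first that $h$ is smooth. The two properties of $\Phi$ become

$$\sum_{k\le N}k^{2+2r}|\nabla_kh|^2\le K^2,\qquad D^2h\le K\operatorname{diag}(k^{-2-2r}), \tag{7.1}$$

where each diagonal entry is repeated $n$ times.

Define $T(v)=v+\nabla h(v)/\lambda$. For any $z$, the function $h(v)+\frac12\lambda|v-z|^2$ attains its minimum. A minimizer lies in $A$ and satisfies $T(v)=z$. Thus $T$ maps $A$ onto $\mathbb R^{nN}$, and the area formula gives

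$$1\le\int_A\varrho(T(v))\,|\det DT(v)|\,dv. \tag{7.2}$$

On $A$, the symmetric matrix $DT=I+D^2h/\lambda$ is nonnegative. By (7.1),

$$0\le\det DT\le\prod_{k\le N}\Big(1+\frac{K}{\lambda k^2}\Big)^n\le e^{2nK/\lambda}\le e^{2t}. \tag{7.3}$$

Expand the exponent of the density and discard its negative quadratic term. The Cauchy–Schwarz inequality and (7.1) yield

$$\log\frac{\varrho(T(v))}{\varrho(v)}\le-\frac1\lambda\sum_{k\le N}\frac{v_k\cdot\nabla_kh}{s_k^2}\le\frac K\lambda\Big(\sum_{k\le N}\frac{|\xi_k|^2}{k^{2+2r}s_k^2}\Big)^{1/2}=\frac{tR}{n}, \tag{7.4}$$

where

$$R^2=S_N^{-2}\sum_{k\le N}k^{2(\sigma-2r)-1}|\xi_k|^2 .$$

Put $Y=2+R/n$. By (7.2), (7.3) and (7.4), we have $\mathbb E[1_Ae^{tY}]\ge1$. Since $Y\ge0$ and $t\le1$, convexity of the exponential gives

$$\mathbb P(v\notin A)\le\mathbb E[1_{A^c}e^{tY}]\le\mathbb Ee^{tY}-1\le t\,\mathbb Ee^{Y}.$$

Now $R/n\le1+R^2/(4n)$, and $R^2$ is a convex combination of the $|\xi_k|^2$. By Jensen's inequality,

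$$\mathbb Ee^Y\le e^3\,\mathbb Ee^{|\xi_1|^2/(4n)}=e^3\Big(1-\frac1{2n}\Big)^{-n/2}\le e^3\sqrt2<30 .$$

This proves the estimate for smooth $h$.

In general, mollification gives smooth functions $h_i$ that satisfy (7.1) and converge uniformly to $h$. Let $A_i$ be their contact sets. Since the gradients are uniformly bounded, a point belonging to infinitely many $A_i$ belongs to $A$. Hence

$$\mathbb P(v\in A)\ge\limsup_i\mathbb P(v\in A_i)\ge1-30t.$$

Integration over the remaining coefficients completes the proof. ∎

*Proof of Lemma 4.1.* Identify $H^r$ with $H^{-r}$ by $\Lambda$, and write $|\cdot|$ for the common norm. Put

$$b=p-p_0,\qquad d=P_u(\varphi)-p_0,\qquad D=F_u(\varphi)-I_0+\frac{\theta^2}{2\kappa}.$$

Condition (2.4) says that $|d|^2\le2\kappa D$.

Apply the upper estimate in (2.2) along a minimizing sequence whose costates tend to $p_0$. This gives

$$\inf J(\cdot\,;p)\le I_0+\min_h\Big[\langle b,h\rangle+\tfrac12(c+\kappa)|h|^2\Big]=I_0-\frac{|b|^2}{2(c+\kappa)}. \tag{7.5}$$

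Next, $\langle d,w\rangle\le\frac12D+\kappa|w|^2$. With $c'=c-3\kappa$, the lower estimate in (2.2) gives

$$J(u,w;p)\ge I_0+\frac D2-\frac{\theta^2}{2\kappa}+\frac{c'}2\Big|w+\frac b{c'}\Big|^2-\frac{|b|^2}{2c'}. \tag{7.6}$$

Since $c\ge20\kappa$, we have $c'(c+\kappa)\ge0.89c^2$. Compare (7.5) with (7.6) and multiply by $2\kappa$. The result is

$$\kappa D+\kappa c'\Big|w+\frac b{c'}\Big|^2\le B^2,\qquad\text{where }B^2=2\kappa\eta+\theta^2+\frac{9\kappa^2}{2c^2}|b|^2 .$$

The bound $D\le B^2/\kappa$ proves the second assertion of the lemma.

Because $c'\ge17\kappa$ and $c'\ge0.85c$, we also obtain

$$|d|\le\sqrt2\,B,\qquad\kappa|w|\le\frac B4+1.2\,\frac\kappa c|b| .$$

By (4.5) and (2.1),

$$|p'-p_0|\le1.5\sqrt{c\eta}+\kappa|w|+|d|\le1.5\sqrt{c\eta}+1.2\,\frac\kappa c|b|+1.7B .$$

Finally, $B\le0.4\sqrt{c\eta}+\theta+2.2\,\kappa|b|/c$. Substitution gives the first assertion. ∎

## 8. Finitely many multipliers

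The same argument applies when only finitely many coefficients are used. Replace $\varphi$ by the trigonometric polynomial $\Pi_N\varphi$, and restrict residuals and multipliers to $E_N$. The class $\mathfrak U$ is unchanged.

**Theorem 8.1.** *Let $r\ge0$, $\sigma>-1$ and $N<\infty$. Outside an event of probability at most $1200\,nKS_N/(\varepsilon c)$, the restricted algorithm satisfies (4.3) and (4.4) for the truncated forcing, with $\kappa=c/20$ and some $p_0\in E_N$.*

*Proof.* The functions $F_u\circ\Pi_N$ satisfy (2.1) and (2.2), with costates $\Pi_NP_u(\Pi_N\varphi)$. These have no terms beyond the $N$th, so the proof of Theorem 3.1 gives $G(\kappa,0)$. The proof of Lemma 4.1 is valid in the Hilbert space $E_N$. ∎

For a fixed failure probability, a penalty constant of order $S_N/\varepsilon$ is therefore enough. This quantity grows like $N^{\sigma-2r}/\varepsilon$ when $\sigma>2r$ and like $\sqrt{\log N}/\varepsilon$ when $\sigma=2r$. It is bounded independently of $N$ when $\sigma<2r$.

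## References

1. R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput. **35** (2006), 855–881.
2. D. P. Bertsekas, *Constrained optimization and Lagrange multiplier methods*, Academic Press, New York, 1982.
3. E. Börgens, C. Kanzow and D. Steck, *Local and global analysis of multiplier methods for constrained optimization in Banach spaces*, SIAM J. Control Optim. **57** (2019), 3694–3722.
4. A. Bressan, M. Mazzola and K. T. Nguyen, *Generic uniqueness and conjugate points for optimal control problems*, arXiv:2501.10572.
5. F. H. Clarke, *Perturbed optimal control problems*, IEEE Trans. Automat. Control **31** (1986), 535–542.
6. B. Derrida, *Random-energy model: an exactly solvable model of disordered systems*, Phys. Rev. B **24** (1981), 2613–2626.
7. M. V. Dolgopolik, *Existence of augmented Lagrange multipliers: reduction to exact penalty functions and localization principle*, arXiv:1802.03046.
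8. A. Domínguez Corella and G. Wachsmuth, *Stability and genericity of bang-bang controls in affine problems*, arXiv:2307.05418.
9. D. Fernández and M. V. Solodov, *Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition*, SIAM J. Optim. **22** (2012), 384–407.
10. W. W. Hager, *Multiplier methods for nonlinear optimal control*, SIAM J. Numer. Anal. **27** (1990), 1061–1080.
11. M. R. Hestenes, *Multiplier and gradient methods*, J. Optim. Theory Appl. **4** (1969), 303–320.
12. A. F. Izmailov, A. S. Kurennoy and M. V. Solodov, *Local convergence of the method of multipliers for variational and optimization problems under the noncriticality assumption*, Comput. Optim. Appl. **60** (2015), 111–140.
13. J.-P. Kahane, *Some random series of functions*, 2nd ed., Cambridge Univ. Press, Cambridge, 1985.
14. B. Liu, K. Deng, Z. Wang and Z. Wen, *A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates*, arXiv:2608.19847.
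15. J. Matoušek and E. Matoušková, *A highly non-smooth norm on Hilbert space*, Israel J. Math. **112** (1999), 1–27.
16. M. J. D. Powell, *A method for nonlinear constraints in minimization problems*, Optimization (R. Fletcher, ed.), Academic Press, London, 1969, pp. 283–298.
17. R. T. Rockafellar, *Augmented Lagrange multiplier functions and duality in nonconvex programming*, SIAM J. Control **12** (1974), 268–285.
18. R. D. Rupp, *A nonlinear optimal control minimization technique*, Trans. Amer. Math. Soc. **178** (1973), 357–381.
19. O. Savin, *Small perturbation solutions for elliptic equations*, Comm. Partial Differential Equations **32** (2007), 557–578.
20. D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, J. ACM **51** (2004), 385–463.
21. J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res. **4** (1979), 425–430.
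22. Y. Wang and X. Zhang, *An Alexandroff–Bakelman–Pucci estimate on Riemannian manifolds*, Adv. Math. **232** (2013), 499–512.
23. Z. Wang, *Second-order differentiability of convex functions in infinite dimensions*, arXiv:2612.00623.
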